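# Switching Wear versus Losses in Volt/VAR Control: A Sharp Law for the Uniform Feeder

Claude

*Autonomous unpublished manuscript*

**Abstract**—Capacitor switches wear out, so Volt/VAR control trades energy against switching operations. We determine this trade-off for a uniform feeder with $m$ identical capacitors whose ideal compensation sweeps from zero to full. The tap is fixed and voltage limits do not bind. Each capacitor is assisted by an inverter with headroom $a\le 1/4$ times the capacitor size, and $n=\min\{m,1/a\}$. With $s$ operations per capacitor, the least normalized quadratic loss is $\Theta(1+\log n/\log(s+1))$. It is also quantized: for fixed $k$ it tends to $k/12$ when $s^{k-1}\ll n\ll s^k$. The upper bound on the order holds on every radial feeder under proportional loading, and for arbitrary ideal profiles once $s$ is at least of order $\log^2 n$. Under light loading, the quadratic loss matches the excess cost of the nonlinear DistFlow model up to a small relative error.

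## I. INTRODUCTION

Reactive power on a feeder is supplied by two kinds of devices. Inverters can be adjusted continuously at almost no cost, but have limited headroom. Capacitors are on or off, and every operation uses up part of the life of a switch. Farivar, Clarke, Low and Chandy [1] combine the two in a problem that adds an operating cost to a switching cost. They solve the fast inverter subproblem and leave the slow one to a dynamic program over all capacitor states. We ask what the exchange rate between the two costs is: *how much energy does more switching save?*

Later work gives exactness conditions for the fast subproblem [3] and algorithms for scheduling discrete devices [4], [5]. We know of none that determines this rate. The closest results are in discrepancy theory. If each capacitor on a uniform feeder is switched on once, the loss is essentially the squared $L^2$ discrepancy of the points (position, switching time). Its optimal order is $\log m$, by Roth [6] and Davenport [7]. Repeated switching gives the points signs. Roth's bound extends to arbitrary weights [8], but then has order $\log(sm)/s^2$, which gives nothing beyond $s\approx\sqrt{\log m}$. Rounding with few changes has also been studied for general vectors [12] and under a cardinality constraint [9]–[11]. Those results do not give the trade-off for prefix sums, which are what line flows measure.

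In Section II we reduce the DistFlow cost of a lightly loaded feeder to a quadratic tracking error. In Section III we find its optimal order on the uniform feeder for every switching budget, and its exact constant for large budgets away from the transitions $s^k\asymp n$. In particular, bounded loss needs polynomially many operations per capacitor. In Section IV we treat arbitrary load profiles.

## II. PROBLEM FORMULATION

### A. Power flow equations

The feeder is a tree rooted at the substation, whose squared voltage is fixed at 1. Line $e$ has impedance $z_e=r_e+\mathbf i x_e$ with $r_e>0$, sending-end flow $S_e=(P_e,Q_e)$ and squared current $\ell_e$. Let $S^0_e$ be the net demand downstream of $e$. Write $f\succeq e$ if line $f$ is $e$ or lies downstream of it. The DistFlow equations [2] are

$$S_e=S_e^0+\sum_{f\succeq e}(r_f,x_f)\,\ell_f, \tag{1}$$

$$v_j=1-\sum_{e\in \mathrm{path}(j)}\big(2r_eP_e+2x_eQ_e-|z_e|^2\ell_e\big), \tag{2}$$

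$$\ell_e=(P_e^2+Q_e^2)/v_i\qquad\text{for } e=(i,j). \tag{3}$$

We assume that limits on voltages and on substation reactive power do not bind. We do not allow the load over-satisfaction of [1]. It would let every capacitor stay on, with the surplus absorbed for free.

### B. Capacitor and inverter model

Each of $m$ buses has a capacitor of size $q$ and an inverter with constant headroom $aq$, where $0\le a\le1/4$. Bus $i$ injects reactive power $qu_i$, with

$$u=c+g,\qquad c\in\{0,1\}^m,\quad g\in[-a,a]^m.$$

The slow control is $c$ and the fast control is $g$. Put $n=\min\{m,1/a\}$.

Let $D_e$ be the set of capacitors downstream of $e$. In depth-first order every $D_e$ is an interval, so a sum over $D_e$ is a difference of two prefix sums.

### C. Operating cost

As in [1], the cost is line loss plus voltage-dependent consumption,

$$J(u)=\sum_e r_e\ell_e+\sum_j\alpha_jv_j,\qquad \alpha_j\ge0.$$

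The *ideal setting* $y$ is a stationary point of $J$, which we assume lies in $[0,1]^m$. With $R=\sum_e r_e$, define

$$\|u\|^2=\frac1R\sum_e r_e\Big(\sum_{i\in D_e}u_i\Big)^2 .$$

Let $Z$ be the largest sum of $|z_e|$ along a path from the root, and let $\rho=\max_e|z_e|/r_e$.

*Lemma 1:* Let $0<\kappa\le1/20$. Suppose $Z\sum_j\alpha_j\le\kappa$, and $Z\sum_e|z_e||S_e^0|^2\le\kappa^2$ for all $u\in[-a,1+a]^m$. Then on this box, for the solution of (1)–(3) that continues the no-load solution,

$$J(u)-J(y)=\big(1+O(\rho\kappa)\big)\,q^2R\,\|u-y\|^2,$$

with an absolute implied constant.

*Proof:* Let $P,Q,\ell$ be complex, with $|S_e|^2=|P_e|^2+|Q_e|^2$. Put

$$\|S\|_*^2=Z\sum_e|z_e||S_e|^2,\qquad \sigma=\|S^0\|_*,\qquad t=Z\sum_e|z_e||\ell_e|.$$

The numbers $L_e=\sum_{f\succeq e}|z_f||\ell_f|$ satisfy $L_e\le t/Z$ and $\sum_e|z_e|L_e\le t$. Hence (1) gives $\|S-S^0\|_*\le t$. By Cauchy–Schwarz, (2) gives $|v_j-1|\le2\sigma+3t$.

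For $\sigma<1/10$, the right side of (3) therefore maps the ball $t<1/10$ holomorphically to points of norm at most $2(\sigma+t)^2\le0.08$. A holomorphic map of a ball strictly into itself has a unique fixed point, which is the limit of its iterates [13]. As a bounded limit of holomorphic functions, this point is holomorphic in $S^0$. It has $t=O(\sigma^2)$, so

$$Z\sum_e r_e\big(\ell_e-(P_e^0)^2-(Q_e^0)^2\big)=O(\sigma^3).$$

At a point with $\sigma\le\kappa$, apply Cauchy's estimate to this function with radius $\kappa$, and to each $v_j$ with radius $1/20$. The second derivative of $J$ along a real change $\delta$ of $Q^0$ is then $2\sum r_e\delta_e^2+O(\kappa)\sum|z_e|\delta_e^2$. Taylor's formula at $y$ completes the proof. ∎

The hypothesis limits total loading and does not limit $m$. From now on we measure cost in units of $q^2R$ and call

$$\mathcal E(c,y)=\min_{g\in[-a,a]^m}\|c+g-y\|^2$$

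the *loss* of state $c$.

### D. Wear–loss optimization problem

We call the loading *proportional* if $y=\lambda w$, where $w\in[0,1]^m$ is fixed and $\lambda\in[0,1]$ is the load level. In linearized DistFlow, the ideal setting is linear in $\lambda$ whenever all loads, and hence the $\alpha_j$, scale with $\lambda$.

Let $\lambda$ sweep from 0 to 1, in the limit of short time slots. A *table* is a piecewise constant map $\lambda\mapsto c(\lambda)\in\{0,1\}^m$. Its *wear* is its total number of coordinate changes.

The *uniform feeder* is a path of $m$ equal lines, with a capacitor at each non-root bus and $w=\mathbf 1$. For this feeder and an integer $s\ge1$, define

$$\Lambda=\inf\Big\{\int_0^1\mathcal E(c(\lambda),\lambda\mathbf 1)\,d\lambda\ :\ \text{wear}\le sm\Big\}.$$

## III. SLOW-TIMESCALE CONTROL: THE WEAR–LOSS LAW

The main result is the following.

***Theorem 1:*** On the uniform feeder:

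(i) For all $m,s\ge1$ and $0\le a\le1/4$, with absolute constants,
$$\Lambda=\Theta\Big(1+\frac{\log n}{\log(s+1)}\Big).$$

(ii) If $k\ge1$ is a fixed integer, $s^{k-1}/n\to0$ and $s^k/n\to\infty$, then $\Lambda\to k/12$.

(iii) If $n\to\infty$, $\log s/\log\log n\to\infty$ and $\log n/\log s\to\infty$, then $\Lambda\sim\dfrac{\log n}{12\log s}$.

TABLE I. LEAST LOSS FOR SOME SWITCHING BUDGETS

| Operations per capacitor | $\Lambda$ as $n\to\infty$ |
|---|---|
| $s=O(1)$ | $\Theta(\log n)$ |
| $s\asymp\log n$ | $\Theta(\log n/\log\log n)$ |
| $n^{1/3}\ll s\ll n^{1/2}$ | $1/4$ |
| $n^{1/2}\ll s\ll n$ | $1/6$ |
| $s\gg n$ | $1/12$ |

The proof uses one lower bound and two tables.

### A. Lower bound

Like Roth [6], we add up orthogonal scales. His argument uses boxes that contain no point. Ours uses the fact that a group of capacitors that does not switch sees all other switching as an integer shift of its flows.

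*Proposition 1:* If $\omega\ge2$ and $K\ge1$ are integers with $\omega^{2K}s^{K-1}\le n$, then

$$\Lambda\ge K\big(\tfrac1{12}-3\omega^{-1/4}\big).$$

*Proof:* Number the buses from the far end. Take a table of wear at most $sm$ and its optimal inverter settings. Let $N(j,\lambda)$ and $G(j,\lambda)$ be the prefix sums of $c$ and $g$. The average loss is the mean of $F^2$ over $j$ and $\lambda$, where

$$F(j,\lambda)=N(j,\lambda)+G(j,\lambda)-\lambda j.$$

Set $h_0=1$ and $h_k=\omega(\omega^2s)^{k-1}$ for $1\le k\le K$. Then $h_K\le m/\omega$ and $ah_K\le1/\omega$. Keep the first $m'$ buses, where $m'\ge(1-1/\omega)m$ is the largest multiple of $h_K$ not exceeding $m$.

Let $\Pi_k$ average over consecutive blocks of $h_k$ buses. The functions $X_k=(\Pi_{k-1}-\Pi_k)F$ are orthogonal components of $F$. It suffices to show that each has mean square at least $1/12-2\omega^{-1/4}$.

Fix $k$. A block of $h_k$ buses consists of $B=h_k/h_{k-1}\ge\omega$ *cells* of $h_{k-1}$ buses. Divide $[0,1]$ into *windows* of length $\omega/h_k$. Call a cell *quiet* in a window if $k=1$ or none of its capacitors switches inside that window. For $k\ge2$ there are $m'\omega s$ cell–window pairs. So the fraction that are not quiet is at most $2/\omega$.

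Fix a block and a window, and let $j_I$ be the midpoint of cell $I$. On a quiet cell, differences of $N$ between buses do not depend on $\lambda$. Since $N$ is an integer, its mean over $I$ is congruent modulo 1 to a constant $\phi_I$. Put $\phi_I=0$ on the other cells. Also, $G$ varies by at most $1/\omega$ across the block. Hence, on quiet cells, $X_k$ is within $1/\omega$, modulo 1, of

$$\theta_I(\lambda)=\phi_I+\psi(\lambda)-\lambda j_I,$$

where $\psi$ does not depend on $I$.

We show that $\theta$ is nearly equidistributed, whatever $\phi$ and $\psi$ are. For an integer $\nu\ne0$, Cauchy–Schwarz in $\lambda$ gives

$$\Big|\operatorname*{avg}_{I,\lambda}e^{2\pi \mathbf i\nu\theta_I(\lambda)}\Big|^2\le\operatorname*{avg}_{I,I'}\Big|\operatorname*{avg}_\lambda e^{2\pi \mathbf i\nu\lambda(j_I-j_{I'})}\Big|.$$

For cells $d\ge1$ positions apart, the inner average has modulus at most $B/(\omega d)$. The pairs at most $B/\sqrt\omega$ apart form a fraction at most $3/\sqrt\omega$. The right side is therefore at most $4/\sqrt\omega$.

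The function $f(x)=\operatorname{dist}(x,\mathbb Z)^2$ is 1-Lipschitz and at most $1/4$. Its Fourier series is

$$f(x)=\frac1{12}+\sum_{\nu\ne0}\frac{(-1)^\nu}{2\pi^2\nu^2}e^{2\pi \mathbf i\nu x}.$$

Thus $f(\theta)$ has mean at least $1/12-\omega^{-1/4}/3$. We have $X_k^2\ge f(\theta)-1/\omega$ on quiet cells and $X_k^2\ge f(\theta)-1/4$ elsewhere. Averaging over blocks and windows,

$$\operatorname{avg}X_k^2\ge\frac1{12}-\frac{\omega^{-1/4}}3-\frac1\omega-\frac1{2\omega}\ge\frac1{12}-2\omega^{-1/4}.\qquad∎$$

### B. A table that reuses its operations

Correcting each scale separately costs operations in proportion to the number of scales. For small $s$ we instead make each operation serve all scales at once.

***Theorem 2:*** For every radial feeder, every $w\in[0,1]^m$ and every odd $s\ge1$, there is a random table in which each capacitor switches at most $s$ times and, for every $\lambda$,

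$$\mathbb E\,\mathcal E(c(\lambda),\lambda w)\le100\lceil\log_{s+1}n\rceil+16.$$

For $s=1$ the table is the van der Corput order with Owen's scrambling [14]. In general it routes operations down a tree by a periodic rule, as in a rotor walk [15]. The rule must give each child the same pattern of signs that its parent receives.

Put $b=s+1$ and

$$\mu(\tau)=\lfloor\tau/s\rfloor+\big((\tau\bmod s)\bmod2\big).$$

This sequence climbs from each integer $t$ to $t+1$ in $s$ steps, alternately up and down.

*Lemma 2:* There is a path $X(0),\dots,X(bs)$ in $\{0,1\}^b$ from all zeros to all ones, flipping one coordinate per step, such that:

(a) $X(\tau)$ has $\mu(\tau)$ ones;

(b) every coordinate flips exactly $s$ times;

(c) $\big|\sum_{i\in I}X_i(\tau)-|I|\mu(\tau)/b\big|\le5$ for every cyclic interval $I$.

*Proof:* For $0\le t\le b$, let $A^t$ be the binary vector with prefix sums $\lfloor ti/b\rfloor$. The prefix sums of $A^{t+1}-A^t$ lie in $\{0,1\}$ and end at 1. So its nonzero entries read $+,-,\dots,+$.

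In *stage* $t$, pass from $A^t$ to $A^{t+1}$ by flipping these coordinates from left to right. The number of ones alternates between $t$ and $t+1$, and the $i$th prefix sum stays in $\lfloor ti/b\rfloor+\{0,1\}$.

Let $l_t$ be the length of stage $t$, and $p_i$ the total number of flips of coordinate $i$. These numbers are odd and at most $b$, hence at most $s$. There are $b$ stages and $b$ coordinates, and $\sum l_t=\sum p_i$. So some nonnegative integer matrix $(e_{ti})$ has row sums $(s-l_t)/2$ and column sums $(s-p_i)/2$.

Insert $e_{ti}$ double flips of coordinate $i$ into stage $t$. Place them before the stage's first original step if $A_i^t=0$, and immediately after that step otherwise. This preserves the alternation and gives (a) and (b).

A double flip disturbs a prefix sum by at most 1. Thus the $i$th prefix sum minus $i\mu(\tau)/b$ lies in $[-3,2]$. Taking differences and complements gives (c). ∎

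*Proof of Theorem 2:* Repeat the flip sequence of Lemma 2 periodically. Let $f_i(\tau)$ count the occurrences of coordinate $i$ among its first $\tau$ steps. Since $\mu(t)=t\bmod2$ for $0\le t\le s$, writing $\tau=\beta bs+\tau'$ with $0\le\tau'<bs$ gives

$$\mu(f_i(\tau))=\beta+X_i(\tau'),\qquad \sum_i\mu(f_i(\tau))=\mu(\tau). \tag{4}$$

Take a complete $b$-ary tree of depth $K=\lceil\log_bn\rceil$, with $H=b^K$ leaves. Each internal node draws an independent uniform shift $\vartheta\in\mathbb Z/b$, fixed for the whole sweep.

The root has *counter* $s\lfloor H\lambda\rfloor$. A node with counter $\tau$ has *count* $\mu(\tau)$ and gives its $i$th child the counter $f_{i+\vartheta}(\tau)$. Counters are nondecreasing in $\lambda$, and those at depth $l$ lie in $[0,sb^{K-l}]$. So the count of a leaf is 0 or 1 and changes at most $s$ times. By (4), the leaf counts sum to $H\lambda'$, where $\lambda'=\lfloor H\lambda\rfloor/H$.

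Fix $\lambda$ and $p\le H$. Spread the count of each depth-$l$ node evenly over its leaves, and let $Y_l$ be the total on the first $p$ leaves. Then $Y_0=p\lambda'$, and $Y_K$ is the actual prefix count.

Only the depth-$l$ node cut by the prefix contributes to $Y_{l+1}-Y_l$. Its contribution is a convex combination of two deviations in (c), so it has modulus at most 5. Given the shifts at smaller depths, it has mean zero, because the node's own shift is uniform. Hence $Y_K-p\lambda'$ has mean zero and variance at most $25K$.

Now cover a row of $m$ virtual sites by consecutive copies of this tree, discarding unused leaves. If $n=m$, there is one copy and the inverters stay idle. Otherwise $H\ge1/a$, and every inverter supplies $\lambda-\lambda'\le a$. In both cases a prefix sum of $c+g-\lambda\mathbf 1$ is a centered variable of variance at most $25K$, plus a nonrandom term of modulus at most 1.

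Finally, order the real capacitors depth first and put $W_j=\sum_{i\le j}w_i$. If $\lfloor W_j\rfloor>\lfloor W_{j-1}\rfloor$, bus $j$ copies virtual site $\lfloor W_j\rfloor$. Otherwise it injects nothing. This adds at most 1 to the nonrandom term. Each prefix sum of $c+g-\lambda w$ thus has second moment at most $25K+4$. A sum over $D_e$ has at most four times that. ∎

### C. A table with the optimal constant

*Proposition 2:* Let $b\ge2$ and $k\ge1$ be integers with $b^k>n$ and $3kb\le s$. Put $\delta_l=\min\{1,(1/b+b^l/m)(1+\ln b)\}$. Then

$$\Lambda\le\frac k{12}+\frac12\sum_{l=1}^{k-1}\delta_l+O\Big(\frac{k^3}{\sqrt b}+\frac{k^2n}{b^k}\Big).$$

*Proof:* Let $[x]=\lfloor x+1/2\rfloor$ and $\varepsilon(x)=[x]-x$. Number the buses from the far end. Write $j=\sum_{l\le k}d_lb^l$, with $0\le d_l<b$ for $l<k$. We aim for the prefix counts

$$N(j)=d_k[b^k\lambda]+\sum_{l<k}[d_lb^l\lambda].$$

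The increment $N(j)-N(j-1)$ lies in $\{0,1\}$ unless $b$ divides $j$. To obtain a binary state, put $\tilde N(0)=0$. Let $c_j$ be the element of $\{0,1\}$ nearest to $N(j)-\tilde N(j-1)$, and put $\tilde N(j)=\tilde N(j-1)+c_j$.

*Wear.* Adding 1 to $N$ on a suffix changes at most one $c_j$. Indeed, the first change raises $\tilde N$ by 1, and all later decisions are then the same as before.

For $l<k$, there are at most $m/b^l$ maximal intervals on which $d_l$ is a nonzero constant. On each, the $l$th term jumps at most $b^{l+1}$ times, and a jump amounts to two suffix changes. The term $d_k[b^k\lambda]$ causes at most $m$ suffix changes in all. The wear is at most $(2kb+1)m\le sm$.

*Agreement of $\tilde N$ with $N$.* Put $\lambda'=[b^k\lambda]/b^k\in[0,1]$. Then $|N(j)-\lambda'j|\le(k+1)/2\le k$. By construction,

$$\min\{N(j),\tilde N(j-1)+1\}\le\tilde N(j)\le\max\{N(j),\tilde N(j-1)\}.$$

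Induction gives $|\tilde N(j)-\lambda'j|\le k$.

Between multiples of $b$, the difference $\tilde N-N$ keeps its sign until it vanishes, and then stays zero. If it is nonzero $t<b$ steps after a multiple of $b$, then $c$ was constant during those steps. This forces $t\min\{\lambda',1-\lambda'\}\le2k$, so $t\le4k\sqrt b$ unless $\lambda$ is within $b^{-1/2}$ of 0 or 1. Hence $\tilde N=N$ outside a fraction $O(k/\sqrt b)$ of the pairs $(j,\lambda)$.

*Inverters.* Positive multiples of $b^k$ occur among the buses only if $n=1/a$. At each such bus, let the $\lceil n/2\rceil$ inverters ending there share $-\varepsilon(b^k\lambda)$ equally. This is within their headroom. The prefix error then satisfies $|F|\le3k$ everywhere, and

$$F(j,\lambda)=\sum_{l<k}\varepsilon(d_lb^l\lambda) \tag{5}$$

outside a fraction $O(k/\sqrt b+n/b^k)$ of the pairs.

*Loss.* For positive integers $p<p'$,

$$\int_0^1\varepsilon(p\lambda)^2d\lambda=\frac1{12},\qquad\Big|\int_0^1\varepsilon(p\lambda)\varepsilon(p'\lambda)\,d\lambda\Big|\le\frac p{4p'}.$$

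The second bound follows by parts. The first factor has variation $2p$, and the second has a primitive bounded by $1/(8p')$ that vanishes at 0 and 1.

Since $\sum_{l'<l}d_{l'}b^{l'}<b^l$, the square of the sum in (5) has integral at most $k/12+\sum1/(2d_l)$, summed over $1\le l<k$ with $d_l\ne0$. Each value of $d_l$ occurs for at most $m/b+b^l$ buses. Averaging over $j$ gives the result. ∎

### D. Proof of Theorem 1

(i) For the upper bound, apply Theorem 2 with the largest odd integer not exceeding $s$. Integrate over $\lambda$ and take an outcome no worse than the mean.

For the lower bound, fix $\omega=72^4$. If $n\ge\omega^2$, the largest $K$ allowed in Proposition 1 satisfies $K\ge1$ and $K+1>\log n/\log(\omega^2s)$. It gives $\Lambda\ge K/24$.

If $n<\omega^2$, a constant lower bound suffices. We have $|F(j)-F(j-1)|\ge\min\{\lambda,1-\lambda\}-1/4$. So each squared increment has integral at least $1/96$, and $\Lambda\ge1/384$.

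(ii) Here $n\to\infty$. Apply Proposition 1 with $K=k$ and $\omega\to\infty$ slowly. Apply Proposition 2 with $b=\lfloor\min\{s/(3k),\,n^{1/k}\ln n\}\rfloor$. Then $n/b^k\to0$ and $b^{k-1}\ln b/m\to0$, so all error terms vanish.

(iii) Apply Proposition 1 with $\omega=\lceil\ln s\rceil$ and the largest allowed $K$, which satisfies $K\sim\log n/\log s$.

In Proposition 2 take $b=\lfloor s/\ln n\rfloor$ and $k=\lceil\log_bn\rceil+1$. Then $k\sim\log n/\log s$, $k=b^{o(1)}$ and $n/b^k\le1/b$, and eventually $3kb\le s$. All but two of the $\delta_l$ are $O(\log b/b)$. Hence $\Lambda\le k/12+O(1)$. ∎

Theorem 1 says that switching has sharply diminishing returns. Raising $s$ from $n^{0.51}$ to $n^{0.99}$ saves nothing in the limit. Inverter headroom enters the law only by replacing $m$ with $1/a$.

## IV. ARBITRARY LOAD PROFILES

We now let the ideal setting follow any sequence in $[0,1]^m$ that does not depend on the controller's random choices. The next rule uses only the current ideal setting, so it needs no forecast.

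The rule is pivotal sampling [16]. Its stability on balanced trees is due to Chen et al. [9] (see [10] for a full proof). We run it on a binomial tree of the kind used by Bentley and Saxe [17].

***Theorem 3:*** Let $1\le k\le d$ be integers with $\binom dk\ge n$. On every radial feeder there is a random map $\Phi:[0,1]^m\to\{0,1\}^m$ such that, for all $y,y'$,

$$\mathbb E\,\mathcal E(\Phi(y),y)\le4k,\qquad\mathbb E\|\Phi(y)-\Phi(y')\|_1\le(2d+1)\|y-y'\|_1.$$

*Proof:* Cut the depth-first order into groups of $\lceil n\rceil$ capacitors, the last possibly smaller. Label each group, in lexicographic order, by binary words of length $d$ with $k$ ones. These form a binary tree of depth at most $d$, after nodes with one child are suppressed. Every prefix of the group is a disjoint union of at most $k$ subtrees.

Let $y_u$ be the sum of $y$ below node $u$. Write $y_u=\beta_u+f_u$ with $\beta_u\in\mathbb Z$ and $f_u\in[0,1]$. Draw independent uniform variables $U,U_u\in[0,1]$ once, and give the root the count $\lfloor y_{\rm root}+U\rfloor$.

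A node $u$ with count $N_u$ and children $L,R$ first gives them $\beta_L$ and $\beta_R$. This leaves a surplus $\sigma\in\{0,1,2\}$. A surplus of 2 is shared equally. A surplus of 1 goes to $L$ if $U_u<p$ and to $R$ otherwise, where

$$p=\frac{f_L}{f_L+f_R}\ \text{ if } f_L+f_R\le1,\qquad p=\frac{1-f_R}{2-f_L-f_R}\ \text{ if } f_L+f_R\ge1,$$

and $0/0$ is arbitrary. By induction, $N_u\in\{\beta_u,\beta_u+1\}$ has mean $y_u$. In particular, the choice of $\beta_u$ at an integer $y_u$ almost surely has no effect. The leaf counts define $\Phi(y)$.

*Loss.* Siblings have covariance $\max\{0,f_L+f_R-1\}-f_Lf_R\le0$. Given $(N_L,N_R)$, a count below $L$ and a count below $R$ are independent. Their conditional means are nondecreasing affine functions of $N_L$ and $N_R$. So disjoint subtrees have nonpositive covariance, and a prefix of a group has variance at most $k/4$.

Every group but the last has at least $1/a$ inverters. Let them share the negative of that group's root error equally. Every prefix error then has root mean square at most $(\sqrt k+1)/2\le\sqrt k$. This gives the first bound.

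*Wear.* By subdividing, assume that $y$ and $y'$ differ by $\delta$ in one coordinate and admit the same integers $\beta_u$. The same formula for $p$ then applies to both. The root count changes by $\delta$ in expected absolute value.

For fixed $p$, both child counts are nondecreasing in $N_u$. Changing first $p$ and then $N_u$ gives

$$\mathbb E\big(|\Delta N_L|+|\Delta N_R|\big)\le\mathbb E|\Delta N_u|+2\Pr(\sigma=1)\,|p-p'|.$$

Suppose $f_L+f_R\le1$ and $f_L$ changes to $f_L'$. Then

$$\Pr(\sigma=1)\,|p-p'|=\frac{f_R\,\delta}{f_L'+f_R}\le\delta.$$

If either denominator in $p,p'$ vanishes, then $\Pr(\sigma=1)\le\delta$ and the bound still holds. The other cases follow by exchanging $L$ with $R$ or $f$ with $1-f$. Only the at most $d$ ancestors of the changed leaf have $p\ne p'$. Summing over the tree gives the second bound. ∎

Suppose $n\ge2$ and $d=\lfloor(s-1)/2\rfloor\ge(1+\log_2n)^2$. Then $k=\lceil2\log n/\log d\rceil$ is at most $\sqrt d$, so $\binom dk\ge(d/k)^k\ge n$. Theorem 3 gives expected loss $O(1+\log n/\log s)$, with expected wear at most $s$ times the total variation of $y$.

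This order is optimal. Applying a better rule to a fine grid of the uniform sweep, and using Markov's inequality, would contradict Theorem 1(i).

## V. CONCLUSION

On the uniform feeder, multiplying the wear by $s$ divides the loss by only about $\log(s+1)$, down to a constant floor. For polynomial budgets the loss falls in steps of $1/12$. The same order is achievable on every radial feeder under proportional loading, and for arbitrary profiles once $s$ is at least of order $\log^2n$.

These are scaling laws for feeders with many on/off devices. For a handful of capacitors, the dynamic program of [1] remains the appropriate tool. We have not determined the shape of the transitions at $s^k\asymp n$, or the trade-off for arbitrary profiles at small $s$.
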